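\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\MM}{\mathfrak M}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp mesh dependence of the Poisson--mass preconditioner for volume-constrained nonlocal diffusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how the preconditioner $B_h=G_h+\beta\delta^2D_h^{-1}$ of Lu, Nie, Zhang and Zhang for nonlocal diffusion deteriorates on anisotropic meshes. We consider linear elements in dimension $d\ge2$, integrable kernels bounded below near the origin, small horizons $\delta$, and a uniformly accurate Poisson solver $G_h$. If all simplices have diameter at most $h$ and altitudes at least $\eta$, we prove that the condition number is at most a constant times
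\[
1+\min\{h^2/(\eta\delta),\ \delta^2/\eta^2,\ \delta^{-2}\}.
\]
On the unit cube, this bound is attained whenever $h\le1$ and $\sigma=h/\eta$ exceeds a dimensional constant. The lower bound persists if $B_h$ is replaced by any positive nonincreasing function of the discrete Laplacian. The worst case at fixed $\sigma$ is therefore of order $\sigma^{4/3}$. Moreover, on the unit square with exact Poisson solves, we construct fine meshes and loads for which PCG needs of order $\sigma^{2/3}$ iterations. Finally, in the plane, the maximum angle condition restores robustness for $\delta\ge h$, but over all horizons the worst case is still of order $\sigma$, up to a logarithmic factor.
\end{abstract}

\section{Introduction}
Nonlocal models replace derivatives by integrals over a neighborhood of radius $\delta$, called the horizon. They are used for fracture in peridynamics \cite{silling} and for diffusion driven by jumps \cite{du}. When the kernel is integrable, the energy space is $L^2$, so finite element approximation at a fixed horizon requires no angle condition. It is therefore natural to use thin elements along cracks, interfaces and boundaries, and to ask whether the available solvers tolerate them.

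The conditioning of these problems has been studied from several directions. Aksoylu and Parks \cite{aksoylu} proved a bound that is independent of the mesh size but grows as $\delta\to0$. Kim \cite{kim} observed numerically that mesh anisotropy has little effect on the nonlocal stiffness matrix, in contrast with the local case \cite{kamenski}. Recently, Lu, Nie, Zhang and Zhang \cite{LNZZ} removed the dependence on the horizon with the preconditioner
\[
B_h=G_h+\beta\delta^2D_h^{-1},
\]
where $G_h$ solves a local Poisson problem on the same mesh and $D_h$ is the lumped mass matrix. Sums of this form also occur in the Cahouet--Chabard preconditioner for Stokes problems \cite{cahouet,mardal,olshanskii}. The mesh enters the analysis through the comparison of a discrete $K$-functional with a continuous one. Such comparisons follow from a projection that is stable in both $L^2$ and $H^1$ \cite{arioli}, and are available on shape-regular meshes; see \cite{karkulik} and the references there.

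The theorem of \cite{LNZZ} assumes shape regularity and quasi-uniformity. Together, these say that the ratio $\sigma=h/\eta$ of the largest diameter to the smallest altitude is bounded. If the constants are tracked, the proof in \cite{LNZZ} gives a condition number $O(\sigma^2)$, and no better exponent (see Section \ref{sec4.1}). For local problems, Babu\v{s}ka and Aziz \cite{babuska} showed that flat triangles can destroy $H^1$ approximation, an effect quantified by Oswald \cite{oswald} and Ku\v{c}era \cite{kucera}. We are not aware of a lower bound for $B_h$ on any family of anisotropic meshes, or of a sharp bound for the underlying $K$-functionals on such meshes.

To close this gap, we play the locking effect of \cite{babuska} against the horizon. On a mesh of flat elements, the interpolant of a slow wave has small nonlocal energy, while all nearby finite element functions have steep gradients. The Poisson solver then treats this wave as a rapid oscillation. The worst wavelength depends on the horizon, and balancing the two produces the exponent $4/3$.

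Under the kernel and solver assumptions of Section \ref{sec2}, and for small horizons, our results are the following.
\begin{itemize}
\item[(i)] For $d\ge2$ and every simplicial mesh, the condition number is $O(1+\Theta)$, where
\begin{equation}\label{1.1}
\Theta=\min\Bigl\{\frac{h^2}{\eta\delta},\ \frac{\delta^2}{\eta^2},\ \frac1{\delta^2}\Bigr\}\le\sigma^{4/3}.
\end{equation}
\item[(ii)] On the unit cube, for $h\le1$ and $\sigma$ above a dimensional constant, some mesh attains this bound. On that mesh, no other choice of $\beta$ and no positive combination of shifted Poisson solves improves the order.
\item[(iii)] The loss is not caused by a few outlying eigenvalues. On the unit square, with exact Poisson solves and sufficiently fine meshes, the worst-case number of preconditioned conjugate gradient (PCG) iterations is of order $\sigma^{2/3}$.
\item[(iv)] For $d=2$, the maximum angle condition improves $\Theta$ to $\min\{h^2/\delta^2,\delta^2/\eta^2\}\le\sigma$. On the unit square this is sharp up to a factor $\log\sigma$.
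\end{itemize}
Section \ref{sec2} introduces the discretization and states the theorems. Section \ref{sec3} contains the estimates valid on all meshes, and Section \ref{sec4} constructs the extremal meshes. The theorems are proved in Section \ref{sec5}, and conclusions are drawn in Section \ref{sec6}.

\section{Nonlocal finite element formulation and main results}\label{sec2}
\subsection{Nonlocal diffusion problem}
Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedral domain. Functions on $\Omega$ are extended by zero, and $\|\cdot\|$ is the $L^2$ norm. We write $B_r(x)$ for the ball of center $x$ and radius $r$, and $B_r=B_r(0)$. The kernel $\rho\in L^1(B_1)$ is even and nonnegative, and satisfies
\begin{equation}\label{2.1}
\|\rho\|_{L^1(B_1)}\le M_\rho,\qquad \rho\ge\rho_*>0\quad\text{a.e. in }B_{r_*},\qquad 0<r_*\le1.
\end{equation}
This class includes the cell-averaged kernels of \cite[Proposition 4.1]{LNZZ}. The volume-constrained problem is governed by the symmetric form $a_\delta$ on $L^2(\Omega)$ with
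\begin{equation}\label{2.2}
a_\delta(u,u)=\delta^{-2}\int_{B_1}\rho(z)\,\|u(\cdot+\delta z)-u\|_{L^2(\mathbb R^d)}^2\,dz
\le4M_\rho\delta^{-2}\|u\|^2.
\end{equation}
We compare it with the $K$-functional
\begin{equation}\label{2.3}
p(u)=\min_{w\in H_0^1(\Omega)}\bigl\{\|\nabla w\|^2+\delta^{-2}\|u-w\|^2\bigr\}.
\end{equation}
The following result involves no mesh. It is stated in \cite{LNZZ} with $\delta^2$ multiplied by a fixed positive factor in \eqref{2.3}, which changes only the constants.

\begin{proposition}[{\cite[Theorem 3.3]{LNZZ}}]\label{prop2.1}
There exist $\delta_0\in(0,1]$ and $c,C>0$, depending only on $\Omega$ and the constants in \eqref{2.1}, such that $c\,p(u)\le a_\delta(u,u)\le C\,p(u)$ for all $u\in L^2(\Omega)$ and $0<\delta\le\delta_0$.
\end{proposition}

We assume $0<\delta\le\delta_0$ throughout.

\subsection{Finite element discretization}
Let $\MM(h,\eta)$ be the set of conforming simplicial meshes of $\Omega$ that have an interior vertex and whose simplices have diameter at most $h$ and all altitudes at least $\eta$. The last condition says that every barycentric coordinate has gradient of length at most $1/\eta$. We put $\sigma=h/\eta$.

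For such a mesh, $V_h^0$ is the space of continuous piecewise affine functions vanishing on $\partial\Omega$, $\{\phi_i\}$ is its nodal basis, and $I_h$ is nodal interpolation. The coefficient vector of $u_h\in V_h^0$ is denoted by $U$. The matrices $A_h$, $K_h$ and $M_h$ represent $a_\delta$, the Dirichlet form and the $L^2$ inner product, and $D_h=\operatorname{diag}(\int_\Omega\phi_i\,dx)$. On every simplicial mesh,
\begin{equation}\label{2.4}
\tfrac1{d+2}D_h\preceq M_h\preceq D_h;
\end{equation}
see \cite{wathen} or \cite[Section 4.2]{LNZZ}.

\subsection{Sharp bounds for the preconditioner}
Let $B_h=G_h+\beta\delta^2D_h^{-1}$, with $\beta$ in a fixed interval $[\beta_-,\beta_+]\subset(0,\infty)$. This covers the choice $\beta=(2\|\rho\|_{L^1})^{-1}$ of \cite{LNZZ}.

\begin{assumption}[Local solver]\label{ass2.2}
The matrix $G_h$ is symmetric, and $c_GK_h^{-1}\preceq G_h\preceq C_GK_h^{-1}$ with fixed constants $c_G,C_G>0$.
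\end{assumption}

The exact solver $G_h=K_h^{-1}$ is allowed, so the lower bounds below are unrelated to the behavior of multigrid on thin elements. From now on, $c$, $C$ and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $\Omega$, the constants in \eqref{2.1}, $\beta_\pm$, $c_G$ and $C_G$.

We also consider a larger class of preconditioners. Let $e_i\in V_h^0$ be $L^2$-orthonormal eigenfunctions of the discrete Laplacian, with eigenvalues $\lambda_i$. For $f:(0,\infty)\to(0,\infty)$, set $B_h^f=f(M_h^{-1}K_h)M_h^{-1}$. Then
\begin{equation}\label{2.5}
U^T(B_h^f)^{-1}U=\sum_i\frac{(u_h,e_i)_{L^2}^2}{f(\lambda_i)}.
\end{equation}
Nonincreasing functions $f$ include negative fractional powers and all sums $w_0M_h^{-1}+\sum_jw_j(K_h+s_jM_h)^{-1}$ with $w_j>0$ and $s_j\ge0$. By Assumption \ref{ass2.2} and \eqref{2.4}, $B_h$ is spectrally equivalent to $B_h^f$ for $f(\lambda)=\lambda^{-1}+\beta\delta^2$, with constants independent of $\beta$.

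For a symmetric positive definite $B$, the extreme eigenvalues of $BA_h$ are the extreme values of $a_\delta(u_h,u_h)/U^TB^{-1}U$. We denote their ratio by $\kappa(BA_h)$.

\begin{theorem}[sharp mesh dependence]\label{thm2.3}
Let \eqref{2.1} and Assumption \ref{ass2.2} hold, let $0<\delta\le\delta_0$, and let $\Theta$ be given by \eqref{1.1}.
\begin{itemize}
\item[(a)] For every mesh in $\MM(h,\eta)$, we have $\kappa(B_hA_h)\le C(1+\Theta)$.
\item[(b)] Let $\Omega=(0,1)^d$. There is $\sigma_0=\sigma_0(d)$ such that, whenever $h\le1$ and $\sigma\ge\sigma_0$, some mesh in $\MM(h,\eta)$ satisfies
\[
\kappa(B_h^fA_h)\ge c(1+\Theta)
\]
for every nonincreasing $f:(0,\infty)\to(0,\infty)$. On this mesh, $\kappa(B_hA_h)\asymp1+\Theta$.
\end{itemize}
\end{theorem}

The inequality in \eqref{1.1} follows from $(h^2/(\eta\delta))^{2/3}(\delta^2/\eta^2)^{1/3}=\sigma^{4/3}$. It is an equality when $\delta=h\sigma^{-1/3}$ and $h\le\sigma^{-1/3}$. Thus, on the cube, for $\sigma\ge\sigma_0$ and $h\le\delta_0\sigma^{-1/3}$,
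\[
\sup_{0<\delta\le\delta_0}\ \sup_{\MM(h,h/\sigma)}\kappa(B_hA_h)\asymp\sigma^{4/3}.
\]
The preconditioner is robust on every mesh if $\delta\le\eta$ or $\delta\ge\sigma h$. For $\delta=h\le\sigma^{-1/2}$, the worst case is of order $\sigma$.

By Theorem \ref{thm2.3}(a), $O(\sigma^{2/3}\log(2/\mathrm{tol}))$ PCG steps reduce the energy error by a factor $\mathrm{tol}$; see \cite[Chaps.~6 and 9]{saad}. The next theorem shows that this count is also sharp.

\begin{theorem}[PCG iterations]\label{thm2.4}
Let $\Omega=(0,1)^2$ and $G_h=K_h^{-1}$, and fix $\beta$ and a kernel satisfying \eqref{2.1}. Let $\sigma$ be sufficiently large and let $s\ge1$ be an integer. For all sufficiently small $h$, depending on $\sigma$ and $s$, there exist a mesh in $\MM(h,h/\sigma)$, a horizon $\delta\asymp h\sigma^{-1/3}$ and a nonzero load with the following property. The solution $U$ and the $s$th PCG iterate $U_s$, started from zero, satisfy
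\[
\|U-U_s\|_{A_h}\ge\tfrac12\exp\bigl(-Cs\,\sigma^{-2/3}\bigr)\|U\|_{A_h}.
\]
\end{theorem}

The meshes in these two theorems have angles close to $\pi$. Excluding such angles lowers the exponent, but does not remove the loss.

\begin{theorem}[maximum angle condition]\label{thm2.5}
Let $d=2$, let \eqref{2.1} and Assumption \ref{ass2.2} hold, and let $0<\delta\le\delta_0$. Put $\Theta'=\min\{h^2/\delta^2,\delta^2/\eta^2\}$.
\begin{itemize}
\item[(a)] If all angles of a mesh in $\MM(h,\eta)$ are at most $\alpha<\pi$, then $\kappa(B_hA_h)\le C_\alpha(1+\Theta')$, where $C_\alpha$ also depends on $\alpha$.
\item[(b)] Let $\Omega=(0,1)^2$. There are absolute constants $\alpha_0<\pi$ and $\sigma_0$ such that, whenever $h\le1$ and $\sigma\ge\sigma_0$, some mesh in $\MM(h,\eta)$ with all angles at most $\alpha_0$ satisfies $\kappa(B_hA_h)\ge c\,\Theta'/\log\sigma$.
\end{itemize}
\end{theorem}

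Here $\Theta'\le\sigma$, with equality at $\delta=\sqrt{h\eta}$, and $\Theta'\le1$ for $\delta\ge h$.

\section{Energy estimates on arbitrary meshes}\label{sec3}
As in \cite[Lemma 4.3]{LNZZ}, we use the discrete functional
\[
p_h(u_h)=\min_{v_h\in V_h^0}\bigl\{\|\nabla v_h\|^2+\delta^{-2}\|u_h-v_h\|^2\bigr\}.
\]
Minimizing in the basis $\{e_i\}$ gives $p_h(u_h)=\sum_i(u_h,e_i)_{L^2}^2/(\lambda_i^{-1}+\delta^2)$. Hence \eqref{2.5} and Proposition \ref{prop2.1} imply, on every mesh,
\begin{equation}\label{3.1}
\frac{a_\delta(u_h,u_h)}{U^TB_h^{-1}U}\asymp\frac{p(u_h)}{p_h(u_h)}\le1.
\end{equation}
We bound $p_h$ by choosing $v_h$ to be $u_h$, zero, or an interpolant that is smoothed on a scale larger than $h$.

Let $T$ be a simplex with vertices $z_i$ and barycentric coordinates $\ell_i$. For smooth $g$ and $x\in T$, put $R_x(y)=g(y)-g(x)-\nabla g(x)\cdot(y-x)$. Since $I_h$ reproduces affine functions,
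\begin{equation}\label{3.2}
I_hg(x)=g(x)+\sum_iR_x(z_i)\ell_i(x),\qquad
\nabla I_hg|_T=\nabla g(x)+\sum_iR_x(z_i)\nabla\ell_i.
\end{equation}

\begin{lemma}\label{lem3.1}
Let $T$ have all altitudes at least $\eta$. If $u$ is affine and $w\in H^1(T)$, then
\[
\|\nabla u\|_{L^2(T)}\lesssim\|\nabla w\|_{L^2(T)}+\eta^{-1}\|u-w\|_{L^2(T)}.
\]
\end{lemma}
\begin{proof}
Let $b$ be the multiple of $\prod_i\ell_i$ with $\int_Tb=1$. Then $\|b\|_{L^2(T)}\lesssim|T|^{-1/2}$ and $\|\nabla b\|_{L^2(T)}\lesssim\eta^{-1}|T|^{-1/2}$. Since $\nabla u$ is constant and $b$ vanishes on $\partial T$,
\[
\nabla u=\int_Tb\,\nabla w\,dx-\int_T(u-w)\nabla b\,dx.
\]
The Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem3.2}
Let the mesh belong to $\MM(h,\eta)$. For $w\in H_0^1(\Omega)$ and $L\ge h$, there is $v_h\in V_h^0$ with
\[
\|w-v_h\|\lesssim L\|\nabla w\|,\qquad
\|\nabla v_h\|\lesssim\Bigl(1+\frac{h^2}{\eta L}\Bigr)\|\nabla w\|.
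\]
If $d=2$ and all angles are at most $\alpha<\pi$, then also $\|\nabla v_h\|\le C_\alpha\|\nabla w\|$.
\end{lemma}
\begin{proof}
Write $r(x)=\dist(x,\partial\Omega)$, and set $\widetilde w=w\min\{1,(r/L-2)_+\}$. Hardy's inequality $\|w/r\|\lesssim\|\nabla w\|$ holds on bounded Lipschitz domains \cite{necas}. The cutoff equals one where $r\ge3L$, so
\[
\|w-\widetilde w\|\lesssim L\|\nabla w\|,\qquad\|\nabla\widetilde w\|\lesssim\|\nabla w\|.
\]
Let $g$ be the convolution of $\widetilde w$ with a standard mollifier supported in $B_L$. Then $g\in C_c^\infty(\Omega)$ and $\|g-\widetilde w\|\le L\|\nabla\widetilde w\|$. Take $v_h=I_hg$, and define
\[
\mu(x)=\Bigl(L^{-d}\int_{B_{2L}(x)}|\nabla\widetilde w|^2\,dy\Bigr)^{1/2}.
\]
Fubini's theorem gives $\|\mu\|\lesssim\|\nabla w\|$. If $x,y$ lie in the same simplex, then $B_L(y)\subset B_{2L}(x)$, and therefore
\begin{equation}\label{3.3}
|\nabla g(y)|+L|D^2g(y)|\lesssim\mu(x).
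\end{equation}
Thus $|R_x(z_i)|\lesssim h^2L^{-1}\mu(x)$, and \eqref{3.2} yields
\[
|v_h(x)-g(x)|\lesssim L\mu(x),\qquad|\nabla v_h(x)|\lesssim\Bigl(1+\frac{h^2}{\eta L}\Bigr)\mu(x).
\]
Squaring and integrating proves the first two estimates.

For the last one, the derivative of $v_h$ along an edge is a difference quotient of $g$, and is $O(\mu(x))$ by \eqref{3.3}. The largest angle of the triangle lies in $[\pi/3,\alpha]$. The derivatives along the two edges at this angle therefore give $|\nabla v_h(x)|\le C_\alpha\mu(x)$.
\end{proof}

\begin{proposition}\label{prop3.3}
On every mesh in $\MM(h,\eta)$, we have $p_h(u_h)\lesssim(1+\Theta)p(u_h)$ for all $u_h\in V_h^0$. If $d=2$ and all angles are at most $\alpha<\pi$, then $p_h(u_h)\le C_\alpha(1+\Theta')p(u_h)$.
\end{proposition}
\begin{proof}
Let $w$ be the minimizer in \eqref{2.3} for $u=u_h$. The choice $v_h=u_h$ and Lemma \ref{lem3.1} give
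\begin{equation}\label{3.4}
p_h(u_h)\le\|\nabla u_h\|^2\lesssim(1+\delta^2/\eta^2)\,p(u_h).
\end{equation}
This proves both claims if $\delta\le\eta$, so assume $\delta>\eta$. The choice $v_h=0$, the Poincar\'e inequality and $\delta\le1$ give
\[
p_h(u_h)\le\delta^{-2}\|u_h\|^2\le2\delta^{-2}\bigl(\|u_h-w\|^2+\|w\|^2\bigr)\lesssim\delta^{-2}p(u_h).
\]
Finally, the function of Lemma \ref{lem3.2} gives
\[
p_h(u_h)\lesssim\Bigl(1+\frac{h^4}{\eta^2L^2}+\frac{L^2}{\delta^2}\Bigr)p(u_h),\qquad L\ge h.
\]
For $L=h\sqrt{\delta/\eta}$, both fractions equal $h^2/(\eta\delta)$. The best of the three bounds proves the first claim. Under the angle condition, the first fraction can be dropped. We then take $L=h$ and combine the result with \eqref{3.4}.
\end{proof}

\section{Anisotropic mesh constructions}\label{sec4}
\subsection{Babu\v{s}ka--Aziz meshes}\label{sec4.1}
Let $\Omega=(0,1)^d$, $H=1/n$ and $\eps=1/m$, where $n\ge2$, $m\ge\max\{n,4\}$, and $m$ is even. We first triangulate the unit square in the variables $(x_1,x_d)$ as in \cite{babuska,oswald}. The vertices lie on the lines $x_d=j\eps$, $0\le j\le m$. They are located at $x_1=0,H,\dots,1$ for even $j$, and at $x_1=0,H/2,3H/2,\dots,1-H/2,1$ for odd $j$. Each strip between consecutive lines is cut into isosceles triangles of base $H$ and height $\eps$, with a right triangle of legs $H/2$ and $\eps$ at each end.

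For $d\ge3$, we take the product with the uniform Kuhn triangulation of spacing $H$ in $(x_2,\dots,x_{d-1})$. We order the vertices of both factors and divide each product cell by the staircase rule \cite[Section 6.2]{deloera}. This gives a conforming mesh without new vertices, in which the product of a planar triangle with a vertex of the second factor is a face of a simplex.

Denote the resulting mesh by $\mathcal T_{H,\eps}$. After dividing $x_1,\dots,x_{d-1}$ by $H$ and $x_d$ by $\eps$, only finitely many simplices occur, up to translation. Hence every simplex has volume $\asymp H^{d-1}\eps$ and extent $\eps$ in the direction $x_d$, and
\begin{equation}\label{4.1}
\mathcal T_{H,\eps}\in\MM(C_dH,c_d\eps)
\end{equation}
with dimensional constants $C_d\ge1\ge c_d>0$.

Let $\mathcal E$ be the set of interior vertices with even $j$. For an integer $1\le k<n$, define
\begin{equation}\label{4.2}
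\psi(x)=\sin(k\pi x_1)\prod_{i=2}^d\sin(\pi x_i),\qquad
F(v_h)=H^{d-1}\eps\sum_{z\in\mathcal E}\psi(z)v_h(z).
\end{equation}
The next lemma expresses the locking effect of \cite{babuska,oswald} as a bound for this functional.

\begin{lemma}\label{lem4.1}
We have $F(I_h\psi)=2^{-d-1}$ and $\|\psi-I_h\psi\|\lesssim(kH)^2$. For all $v_h\in V_h^0$,
\begin{equation}\label{4.3}
|F(v_h)|\lesssim\|v_h\|,\qquad|F(v_h)|\lesssim\frac{\eps}{(kH)^2}\|\nabla v_h\|.
\end{equation}
\end{lemma}
\begin{proof}
The set $\mathcal E$ is a rectangular grid with spacings $H,\dots,H,2\eps$. The value of $F(I_h\psi)$ therefore follows from $\sum_{i=1}^{N-1}\sin^2(k\pi i/N)=N/2$ for $1\le k<N$. The interpolation estimate follows from \eqref{3.2} and $|D^2\psi|\lesssim k^2$. The first bound in \eqref{4.3} follows from the Cauchy--Schwarz inequality and \eqref{2.4}.

For the second bound, let $\mathbf e_i$ be the coordinate vectors. Fix $z\in\mathcal E$, and set $z_\pm=z\pm H\mathbf e_1$ and $y_\pm=z\pm\frac H2\mathbf e_1+\eps\mathbf e_d$. The triangles $T_0=zy_-y_+$ and $T_\pm=zz_\pm y_\pm$ are faces of the mesh, and
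\[
\eps\,\partial_dv_h|_{T_0}=\frac{v_h(y_+)+v_h(y_-)}2-v_h(z),\qquad
\eps\,\partial_dv_h|_{T_\pm}=v_h(y_\pm)-\frac{v_h(z)+v_h(z_\pm)}2.
\]
Eliminating $v_h(y_\pm)$ gives
\[
\Delta_1v_h(z):=v_h(z_+)-2v_h(z)+v_h(z_-)
=2\eps\bigl(2\partial_dv_h|_{T_0}-\partial_dv_h|_{T_+}-\partial_dv_h|_{T_-}\bigr).
\]
Each of the three derivatives is bounded by $|\nabla v_h|$ on a simplex having $z$ as a vertex. Consequently,
\[
H^{d-1}\eps\sum_{z\in\mathcal E}|\Delta_1v_h(z)|\lesssim\eps\|\nabla v_h\|_{L^1(\Omega)}\le\eps\|\nabla v_h\|.
\]
Both $\psi$ and $v_h$ vanish at $x_1=0$ and $x_1=1$, so summation by parts yields
\[
H^{d-1}\eps\sum_{z\in\mathcal E}\psi(z)\Delta_1v_h(z)=-4\sin^2(k\pi H/2)\,F(v_h).
\]
Since $|\psi|\le1$ and $\sin(k\pi H/2)\ge kH$, this proves \eqref{4.3}.
\end{proof}

\begin{remark}
The proof in \cite{LNZZ} bounds the condition number by a multiple of $C_\Pi$, the squared $H_0^1$ norm of the $L^2$ projection $\Pi_h$ onto $V_h^0$. Lemma \ref{lem3.2} with $L=h$ and Lemma \ref{lem3.1} with $w=0$ give $C_\Pi\lesssim\sigma^2$. This exponent is attained on $\mathcal T_{H,\eps}$ for large $n$. Indeed, choose $kH$ comparable to a sufficiently small constant. Since $\|\Pi_h\psi-I_h\psi\|\le\|\psi-I_h\psi\|$, we have $F(\Pi_h\psi)\gtrsim1$. Hence $\|\nabla\Pi_h\psi\|\gtrsim1/\eps$, whereas $\|\nabla\psi\|\lesssim1/H$.
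\end{remark}

We also need functions of large nonlocal energy. If $v\in L^2(\Omega)$ is supported in a slab $t\le x_d\le t+\frac34r_*\delta$, then $v(\cdot+\delta z)v=0$ almost everywhere whenever $|z_d|>\frac34r_*$. Restricting \eqref{2.2} to such $z\in B_{r_*}$ gives
\begin{equation}\label{4.4}
a_\delta(v,v)\gtrsim\delta^{-2}\|v\|^2.
\end{equation}

\begin{lemma}\label{lem4.2}
Put $\omega=(\eps/\delta)^{1/2}$. There is a constant $\omega_0>0$ such that, if $H\le\omega\le\omega_0$, then some nonzero $v_h\in V_h^0$ on $\mathcal T_{H,\eps}$ satisfies
\[
a_\delta(v_h,v_h)\gtrsim\delta^{-2}\|v_h\|^2,\qquad\|\nabla v_h\|\lesssim\delta^{-1}\|v_h\|.
\]
\end{lemma}
\begin{proof}
Fix a nonzero $g\in C_c^\infty(0,1)$, and set
\[
\zeta(x)=g\Bigl(\frac{2x_d}{r_*\delta}\Bigr)\prod_{i=1}^{d-1}\sin(\pi x_i),\qquad v_h=I_h\zeta.
\]
If $\omega_0^2\le r_*/4$, both functions are supported in $0\le x_d\le\frac34r_*\delta$, so \eqref{4.4} applies. Each derivative of $\zeta$ in $x_d$ costs a factor $O(1/\delta)$, and each other derivative a factor $O(1)$. The remainders in \eqref{3.2} are therefore $O((H+\eps/\delta)^2)=O(\omega^2)$. It follows that
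\[
|v_h-\zeta|\lesssim\omega^2,\qquad|\nabla v_h|\lesssim\delta^{-1}+\omega^2/\eps=2\delta^{-1}.
\]
Integration over the slab gives $\|v_h-\zeta\|^2\lesssim\omega^4\delta$ and $\|\nabla v_h\|^2\lesssim\delta^{-1}$. Since $\|\zeta\|^2\asymp\delta$, we have $\|v_h\|^2\gtrsim\delta$ when $\omega_0$ is small, and the lemma follows.
\end{proof}

\subsection{Meshes satisfying the maximum angle condition}
The second construction uses a different mechanism. One vertex belongs both to a large triangle and to a thin triangle on the boundary. The mass of the large triangle makes it expensive to change the value there, and the stiffness of the thin one makes it expensive to keep it. A graded sector between them keeps the nonlocal energy small.

\begin{lemma}\label{lem4.3}
Let $\Omega=(0,1)^2$, $H=1/n$ and $\eps=2^{-J}H$, with integers $n\ge4$ and $J\ge2$. There are absolute constants $\alpha_0<\pi$ and $c_0>0$, and a mesh in $\MM(\sqrt2H,c_0\eps)$ with all angles at most $\alpha_0$, which is uniform above the line $x_2=H$. On this mesh, some $u_h\in V_h^0$ satisfies
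\begin{equation}\label{4.5}
p(u_h)\lesssim J+\frac{H\eps}{\delta^2},\qquad
p_h(u_h)\gtrsim\min\Bigl\{\frac H\eps,\frac{H^2}{\delta^2}\Bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
We start with the uniform mesh of right triangles with legs $H$, and modify two adjacent squares in the bottom row, away from the corners. The two modified squares are mirror images of each other in their common side, so we describe only the right one.

In units of $H$, its corners are $O=(0,0)$, $V_1=(1,0)$, $V_2=(1,1)$ and $V_3=(0,1)$, with $OV_1\subset\partial\Omega$. Let $\tau=2^{-J}$ and $z=(0,\tau)$. The right triangles $OV_1z$ and $zV_2V_3$ are elements. The shear
\[
\Phi(s,t)=(s,\,t+\tau(1-s))
\]
is uniformly bi-Lipschitz and maps the reference triangle with vertices $(0,0),(1,0),(1,1)$ onto the remaining triangle $zV_1V_2$. Set
\[
P_j=\Phi\bigl(2^{-j}(1,\tfrac13)\bigr),\qquad Q_j=\Phi\bigl(2^{-j}(1,\tfrac23)\bigr),\qquad1\le j\le J,
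\]
and $P_{J+1}=Q_{J+1}=z$. We divide $zV_1V_2$ into
\begin{itemize}
\item the lower fan $V_1P_jP_{j+1}$ and the upper fan $V_2Q_jQ_{j+1}$, for $1\le j\le J$;
\item the triangle $P_JQ_Jz$, and the trapezoids $V_1V_2Q_1P_1$ and $P_jQ_jQ_{j+1}P_{j+1}$, $1\le j<J$, each cut along a diagonal.
\end{itemize}
The only new vertex on the boundary of the square is $z$, which lies on the mirror line. The mesh is thus conforming.

The triangles of the second group are uniformly shape regular, of size $\gtrsim\tau$. In reference coordinates, $P_jP_{j+1}$ has slope $1/3$ and $P_jV_1$ has slope in $[-1/3,0]$. Likewise, $Q_jQ_{j+1}$ has slope $2/3$ and $Q_jV_2$ has slope in $[1,4/3]$. Each fan triangle therefore has an angle bounded away from $0$ and $\pi$, which bounds its largest angle away from $\pi$. Its area is $\asymp2^{-j}$ and its diameter is $\asymp1$, so its altitudes are $\gtrsim\tau$. This proves the geometric claims.

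Let $u_h$ equal one at $z$, at the points $Q_j$ and at their mirror images, and zero at all other vertices. We estimate its Dirichlet energy, which is scale invariant in the plane. On the whole upper fan, $u_h$ is a single affine function, equal to one on the line through the $Q_j$ and to zero at $V_2$. Its energy there is $O(1)$. On the lower fan with $j<J$, it vanishes. Each of the $O(J)$ shape-regular triangles in its support contributes $O(1)$. Only $T_1=OV_1z$, $T_2=V_1P_Jz$ and their mirror images remain.

Insert the point $y=\Phi(\tau,0)$ on the common edge of $T_1$ and $T_2$, and join it to $O$ and $P_J$. On the four resulting triangles, let $w$ be piecewise affine, with value one at $z$ and zero at the other vertices. Do the same in the mirror image, and put $w=u_h$ elsewhere. The two functions agree on $\partial(T_1\cup T_2)$, so $w\in H_0^1(\Omega)$. Within $T_1\cup T_2$, the function $w$ is supported on the shape-regular triangles $Oyz$ and $P_Jyz$. Hence $\|\nabla w\|^2\lesssim J$. In the original units, $|u_h-w|\le1$ is supported on a set of area $O(H\eps)$. This gives the first bound in \eqref{4.5}.

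Finally, let $v_h\in V_h^0$ and $t=v_h(z)$. Since $v_h$ vanishes on $OV_1$, its energy on $T_1$ is $t^2H/(2\eps)$. The element mass matrix of $zV_2V_3$ gives $\|u_h-v_h\|^2\gtrsim H^2(1-t)^2$. Either $|t|$ or $|1-t|$ is at least $1/2$, and the second bound follows.
\end{proof}

\section{Proofs of Theorems \ref{thm2.3}--\ref{thm2.5}}\label{sec5}
\subsection{Proof of Theorem \ref{thm2.3}}
Part (a) follows from \eqref{3.1} and Proposition \ref{prop3.3}.

For part (b), we choose three large constants $\Lambda$, $\Gamma$ and $\Theta_0$, in this order. For $\sigma\ge\sigma_0(d)$, the class $\MM(h,\eta)$ contains a uniform mesh. If $\Theta\le\Theta_0$, this mesh suffices, because $\kappa\ge1$. We therefore assume $\Theta>\Theta_0$. By \eqref{1.1}, $\eta/\delta$ and $\eta/h$ are then as small as we wish.

Let $m$ be the largest even integer with $c_d/m\ge\eta$, and set $\eps=1/m$ and $\omega=(\eps/\delta)^{1/2}$. Let $n$ be the smallest integer with $H=1/n\le\min\{h/C_d,\omega\}$. Then
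\begin{equation}\label{5.1}
\eps\asymp\eta,\qquad H\asymp\min\{h,\omega\}.
\end{equation}
The numbers $\omega$, $\eps/h$ and $\eps/\omega=\omega\delta$ are small. Hence $n\ge2$, $m\ge\max\{n,4\}$, and Lemma \ref{lem4.2} applies. By \eqref{4.1}, the mesh $\mathcal T_{H,\eps}$ belongs to $\MM(h,\eta)$.

Put $\lambda_*=\Lambda^2/\delta^2$, and let $\mathcal P$ be the $L^2$ projection onto the span of the $e_i$ with $\lambda_i\le\lambda_*$. We compare one function below this threshold with one that has a fixed part of its mass above it.

For the function $v_h$ of Lemma \ref{lem4.2},
\[
\|v_h-\mathcal Pv_h\|\le\lambda_*^{-1/2}\|\nabla v_h\|\le C\Lambda^{-1}\|v_h\|.
\]
The triangle inequality for $a_\delta^{1/2}$ and \eqref{2.2} give
\[
a_\delta(\mathcal Pv_h,\mathcal Pv_h)^{1/2}\ge(c-C\Lambda^{-1})\delta^{-1}\|v_h\|.
\]
Fix $\Lambda$ so that the bracket is at least $c/2$. Since $f(\lambda_i)\ge f(\lambda_*)$ for $\lambda_i\le\lambda_*$, testing with $\mathcal Pv_h$ and using \eqref{2.5} yields
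\begin{equation}\label{5.2}
\lambda_{\max}(B_h^fA_h)\gtrsim f(\lambda_*)\,\delta^{-2}.
\end{equation}

Next, take $k=\lceil\Gamma\omega/H\rceil$ in \eqref{4.2}, with $\Gamma\ge1$. Then $\Gamma\omega\le kH\le2\Gamma\omega$, and $k<n$ once $\Theta_0$ is large. Let $u_h=I_h\psi$. Since $\|u_h\|\le1$, we have $\|\nabla\mathcal Pu_h\|\le\Lambda/\delta$. Lemma \ref{lem4.1} gives
\[
|F(\mathcal Pu_h)|\le\frac{C\eps}{\Gamma^2\omega^2}\cdot\frac\Lambda\delta=\frac{C\Lambda}{\Gamma^2}.
\]
Fix $\Gamma$ so that this is at most $2^{-d-2}$. Then $F(u_h-\mathcal Pu_h)\ge2^{-d-2}$, and \eqref{4.3} gives $\|u_h-\mathcal Pu_h\|\gtrsim1$. Since $f(\lambda_i)\le f(\lambda_*)$ for $\lambda_i>\lambda_*$, we obtain $U^T(B_h^f)^{-1}U\gtrsim1/f(\lambda_*)$. On the other hand, Proposition \ref{prop2.1} with $w=\psi$ in \eqref{2.3} gives
\[
a_\delta(u_h,u_h)\lesssim k^2+\delta^{-2}(kH)^4\lesssim\omega^2H^{-2}+\omega^4\delta^{-2}.
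\]
Therefore $\lambda_{\min}(B_h^fA_h)\lesssim f(\lambda_*)(\omega^2H^{-2}+\omega^4\delta^{-2})$. Dividing by \eqref{5.2} cancels $f(\lambda_*)$, and \eqref{5.1} gives
\[
\frac1{\kappa(B_h^fA_h)}\lesssim\frac{\delta^2\omega^2}{H^2}+\omega^4
\lesssim\frac{\eta\delta}{h^2}+\delta^2+\frac{\eta^2}{\delta^2}\le\frac3\Theta.
\]
Neither the mesh nor the constants depend on $f$. The statement for $B_h$ follows from the choice $f(\lambda)=\lambda^{-1}+\beta\delta^2$ and part (a).
\qed

\subsection{Proof of Theorem \ref{thm2.4}}
Choose an even integer $q\in[\sigma/8,\sigma/4]$, and use $\mathcal T_{H,\eps}$ with
\[
H=1/\lceil1/h\rceil,\qquad\eps=H/q,\qquad\delta=Hq^{-1/3}.
\]
Its diameters are at most $H\le h$, and its altitudes are at least $\eps/2\ge h/\sigma$.

Away from the vertical sides, this mesh is part of a triangulation of the plane that is periodic under the lattice generated by $(H,0)$ and $(H/2,\eps)$. There is one vertex per lattice cell, and a cell has area $H\eps$. On the infinite mesh, the nonlocal and local stiffness matrices $A$ and $K$ are convolutions on $\mathbb Z^2$ with finite, real, symmetric stencils, and the lumped mass matrix is $H\eps I$. By scaling, these stencils and the number $\gamma=\beta\delta^2/(H\eps)$ depend on $q$ but not on $H$.

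The symbols $\widehat A(\theta)$ and $\widehat K(\theta)$, $\theta\in\mathbb T^2$, are even trigonometric polynomials. They equal the respective energies, per lattice cell, of the piecewise affine function with nodal values $e^{i\theta\cdot\nu}$, $\nu\in\mathbb Z^2$. In particular, $\widehat K(\theta)>0$ for $\theta\ne0$. Set
\[
\lambda(\theta)=\widehat A(\theta)\bigl(\widehat K(\theta)^{-1}+\gamma\bigr),\qquad\theta\ne0.
\]

We first show that the range of $\lambda$ contains a long interval. Let $u=I_he^{i\xi x_1}$ with $\xi H=q^{-1/3}$, and let $\theta_*=(\xi H,\xi H/2)$ be the corresponding lattice frequency. For $|z|\le1$, \eqref{3.2} gives
\[
|u(x+\delta z)-u(x)|\le\xi\delta+(\xi H)^2=2q^{-2/3}.
\]
On every triangle, $|\partial_2u|=(1-\cos(\xi H/2))/\eps\gtrsim1/\delta$. Hence
\[
\widehat A(\theta_*)\lesssim H\eps\,\delta^{-2}q^{-4/3},\qquad
\widehat K(\theta_*)\gtrsim H\eps\,\delta^{-2},\qquad\lambda(\theta_*)\lesssim q^{-4/3}.
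\]
The mean of $\widehat A$ over $\mathbb T^2$ is $a_\delta(\phi,\phi)$ for a nodal basis function $\phi$. Its support has thickness $2\eps=2q^{-2/3}\delta$. For large $q$, \eqref{4.4} gives $a_\delta(\phi,\phi)\gtrsim H\eps\,\delta^{-2}$, so $\lambda(\theta)\ge\gamma\widehat A(\theta)\gtrsim1$ at some $\theta\ne0$. The punctured torus is connected and $\lambda$ is continuous on it. Its range therefore contains an interval $[a,b]=[Cq^{-4/3},c]$, and $a\le b/4$ for large $q$.

We now use the extremal weights for the conjugate gradient method, following the classical argument of Greenbaum \cite{greenbaum}. Let $t_0<\dots<t_s$ be the extrema of the Chebyshev polynomial $T_s$ transplanted to $[a,b]$, and let $L_0,\dots,L_s$ be their Lagrange basis. The sign of $L_l(0)$ is $(-1)^l$, so
\begin{equation}\label{5.3}
S:=\sum_l|L_l(0)|=T_s\Bigl(\frac{b+a}{b-a}\Bigr)
\le\Bigl(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\Bigr)^s\le\exp\bigl(Cs\,q^{-2/3}\bigr).
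\end{equation}
Put $\pi_l=|L_l(0)|/S$. For every real polynomial $Q$ of degree at most $s$ with $Q(0)=1$, Lagrange interpolation and the Cauchy--Schwarz inequality give
\begin{equation}\label{5.4}
\sum_l\pi_lQ(t_l)^2\ge S^{-2}.
\end{equation}

It remains to realize these weights on a finite mesh. Let $Z$ be a real vector of finite support on $\mathbb Z^2$, translated to the center of $\Omega$, and set $U=K^sZ$. For $H$ small enough, depending on $Z$, $s$ and $q$, all vectors below are supported far from $\partial\Omega$. On such vectors, the finite matrices act as the commuting convolutions, so $K_h^{-1}A_hKY=K_h^{-1}K_hAY=AY$. Induction gives
\[
(B_hA_h)^jU=(A+\gamma AK)^jK^{s-j}Z,\qquad0\le j\le s.
\]
By Parseval's identity, with normalized measure on $\mathbb T^2$,
\begin{equation}\label{5.5}
\|Q(B_hA_h)U\|_{A_h}^2=\int_{\mathbb T^2}Q(\lambda)^2\widehat A\,\widehat K^{2s}\,|\widehat Z|^2\,d\theta,\qquad\deg Q\le s.
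\end{equation}
Here $Q(\lambda)^2\widehat A\widehat K^{2s}$ is an even trigonometric polynomial.

Choose $\theta_l\ne0$ with $\lambda(\theta_l)=t_l$. Since $\lambda$ is even, $\theta_l\ne\pm\theta_{l'}$ for $l\ne l'$. Take
\[
Z(\nu)=N^{-1}\sum_lc_l\cos(\theta_l\cdot\nu)\quad\text{for }\nu\in\{1,\dots,N\}^2,
\]
and $Z=0$ elsewhere. For fixed $\nu'$, as $N\to\infty$,
\[
\sum_\nu Z(\nu)Z(\nu+\nu')\to\sum_lm_lc_l^2\cos(\theta_l\cdot\nu'),
\]
where $m_l=1$ if $2\theta_l=0$ in $\mathbb T^2$, and $m_l=1/2$ otherwise. Since $\widehat A\widehat K^{2s}>0$ at each $\theta_l$, we can choose $c_l$ so that $m_lc_l^2(\widehat A\widehat K^{2s})(\theta_l)=\pi_l$. The right-hand side of \eqref{5.5} then converges to $\sum_l\pi_lQ(t_l)^2$.

This limit is a positive definite quadratic form on the finite-dimensional space of polynomials of degree at most $s$. We may therefore fix $N$ so that \eqref{5.5} lies between one half and twice its limit for all such $Q$. Taking $Q=1$ gives $0<\|U\|_{A_h}^2\le2$. For the load $A_hU$, the PCG error is $U-U_s=Q(B_hA_h)U$ with $\deg Q\le s$ and $Q(0)=1$. By \eqref{5.4},
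\[
\|U-U_s\|_{A_h}^2\ge\tfrac12S^{-2}\ge\tfrac14S^{-2}\|U\|_{A_h}^2.
\]
Together with \eqref{5.3}, this proves the theorem.
\qed

\subsection{Proof of Theorem \ref{thm2.5}}
Part (a) follows from \eqref{3.1} and Proposition \ref{prop3.3}.

For part (b), use the mesh of Lemma \ref{lem4.3} with $n=\lceil4/h\rceil$ and the largest $J$ such that $c_0\eps\ge\eta$. For $\sigma\ge\sigma_0$, we have $J\ge2$, the mesh belongs to $\MM(h,\eta)$, and $H\asymp h$, $\eps\asymp\eta$, $J\asymp\log\sigma$. If $\delta\ge h$, then $\Theta'\le1$ and there is nothing to prove. Let $\delta<h$.

Take a nodal basis function $\phi$ supported in the uniform part of the mesh. The altitudes there are $\gtrsim h>\delta$. Applying Lemma \ref{lem3.1} on its support gives $p_h(\phi)\le\|\nabla\phi\|^2\lesssim p(\phi)$. By \eqref{3.1}, $\lambda_{\max}(B_hA_h)\gtrsim1$.

Put $\mu=\max\{1,h\eta/\delta^2\}$. Considering $\delta^2\ge h\eta$ and $\delta^2<h\eta$ separately shows that $\min\{\sigma,h^2/\delta^2\}=\mu\Theta'$. Thus \eqref{4.5} gives
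\[
p(u_h)\lesssim\mu\log\sigma,\qquad p_h(u_h)\gtrsim\mu\Theta'.
\]
By \eqref{3.1}, $\lambda_{\min}(B_hA_h)\lesssim(\log\sigma)/\Theta'$, which completes the proof.
\qed

\begin{remark}
Even meshes of right triangles are not safe. Add the single grid line $x_2=\eps\le H/2$ to a uniform square grid of spacing $H\le1/4$, and cut each rectangle along a diagonal. Let $\phi$ be the basis function of an interior vertex on the new line, and let $\delta=\sqrt{H\eps}$. The choice $w=\min\{1,x_2/\delta\}\phi$ gives $p(\phi)\lesssim H/\delta$. The last step of the proof of Lemma \ref{lem4.3} gives $p_h(\phi)\gtrsim H/\eps$. Since $\lambda_{\max}\gtrsim1$ as above, one thin row of boundary elements already yields $\kappa(B_hA_h)\gtrsim(H/\eps)^{1/2}$.
\end{remark}

\section{Conclusions}\label{sec6}
We have determined, up to constants, the worst-case condition number of the Poisson--mass preconditioner on the unit cube in terms of the largest diameter, the smallest altitude and the horizon. At a fixed ratio $\sigma=h/\eta$, it is of order $\sigma^{4/3}$, and no nonincreasing function of the discrete Laplacian on the same mesh does better. On the unit square with exact Poisson solves, the corresponding PCG count $\sigma^{2/3}$ is attained. Under the maximum angle condition in the plane, the worst case lies between constant multiples of $\sigma/\log\sigma$ and $\sigma$.

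We have not removed this logarithmic gap. Also, $\sigma$ is a global quantity: our extremal meshes contain elements of aspect ratio comparable to $\sigma$, but we have not proved the upper bound with $\sigma$ replaced by the largest elementwise aspect ratio. Finally, the lower bounds do not cover preconditioners that use an auxiliary mesh or a modified local form, and these are the natural candidates for a method that is robust on all meshes.

\end{document}
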